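\documentclass[11pt, reqno]{amsart}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title[Comparison and Hindsight for Gaussian Signals]{On Alpha Decay in Single-Asset Trading with Convex Costs: Comparison and Hindsight Theorems for Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

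\begin{document}

\begin{abstract}
We study multi-period trading of a single asset on a stationary Gaussian signal. The trader pays an arbitrary convex cost on each trade and an arbitrary convex charge on each position. We prove that one signal earns at least as much as another in every such problem, random costs included, if and only if its return forecast has at least as large a variance over every random holding period. This is a Sudakov--Fernique inequality for dynamic programming.

Combining it with the corona theorem, we prove a hindsight principle. To every Gaussian moving-average signal one can add a combination of future shocks so that perfect knowledge of the resulting path is worth no less than the original signal, and no more than a universal multiple of that signal, for all convex costs at once. For nonnegative decay profiles an explicit construction gives the multiple $2$. For sums of independent, separately observed AR(1) factors with nonnegative autocorrelations, the best multiple is $\sqrt3$. For such sums we also show that a larger autocovariance curve never lowers the optimal reward, and that a mix of fast and slow factors does at least as well as the single factor with the same variance and lag-one autocorrelation.
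\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Multi-period trading on decaying signals}
This paper starts from the model of Ma and Smith \cite{MS}. A manager holds one asset long or short, pays a fee to switch, and receives Gaussian information whose predictive power fades with age. Ma and Smith analyze information that lives for two periods, with a small fee, and use simulation to see how the reward depends on the rate of decay. We ask how the optimal reward depends on the decay profile in general. Our results concern one asset and Gaussian signals. They hold for every lifespan, and for all convex trading costs and position charges, of any size.

\begin{enumerate}[label=(\roman*)]
\item \emph{An exact ranking of signals} (Theorem \ref{thm comparison}). A stationary signal is at least as profitable as another in all these problems, with random costs allowed, exactly when its forecast over every random holding period has at least as large a variance. No constant is lost.
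\item \emph{A hindsight principle} (Theorem \ref{thm hindsight}). Up to a universal factor in signal strength, every moving-average signal is equivalent to a modified signal whose entire path is known in advance. The modification does not depend on the costs. The factor is at most $2$ for nonnegative profiles. For sums of independent AR(1) factors with nonnegative autocorrelations it is $\sqrt3$, which is optimal.
\item \emph{The effect of decay} (Section \ref{sec:decay}). For such sums of factors, the reward is monotone in the autocovariance curve, and we identify the least profitable signal with prescribed initial autocovariances. We also locate the best two-period profile, at fixed variance, within an interval that does not depend on the cost.
\end{enumerate}

We first recall what is known about the value of a decaying signal. With quadratic costs the problem is linear and can be solved. G\^arleanu and Pedersen \cite{GP} showed that persistent factors then deserve more weight. Smerlak \cite{Sm} treats general stationary signals with linear transient impact, and expresses the value through the variance of one weighted forecast. With proportional costs and a position limit, de Lataillade, Deremble, Potters and Bouchaud \cite{LDPB} found the optimal threshold for a scalar Markov signal. When costs are not quadratic and information lives for $k$ periods, one faces a nonlinear Bellman equation with $k$ signal variables, and neither method applies.

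Result (i) belongs to the family of Gaussian comparison inequalities of Slepian, Sudakov and Fernique \cite{Sl, Fe, Vi}. These concern a single choice made after all the data have been seen. For sequential choices, Rinott and Samuel-Cahn \cite{RS91} asked which orderings of joint laws imply an ordering of optimal stopping values. Answers for negative dependence and for extremal dependence structures are given in \cite{RS87, RS91, MR}. Other comparisons rest on better information \cite{Bl} or larger volatility \cite{EJS}. Our condition is weaker than Blackwell's, and can rank a less predictable signal above a more predictable one. Theorem \ref{thm tree} gives the corresponding necessary and sufficient condition for any finite decision tree with Gaussian payoffs and independent side rewards. The proof borrows the softmax from Chatterjee \cite{Ch}, and the interpolation through nested expectations from Guerra \cite{Gu}.

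Result (ii) is a form of prophet inequality \cite{KS}. Prophet inequalities for trading have been developed mainly for independent prices \cite{CCD, AGWZ}. Our upper bound is an information relaxation with a martingale penalty, in the sense of Rogers \cite{Ro} and Brown, Smith and Sun \cite{BSS}. Brown and Smith \cite{BS} used such bounds for portfolios with transaction costs and assessed them numerically. The new statement is the matching lower bound, with one linear penalty serving all costs.

\subsection{The model}
Let $X_t$, $t\in\Z$, be independent standard Gaussian vectors in $\R^d$. At date $t$ the manager has seen $X_s$ for $s\le t$, and the conditional mean of the next return is
\begin{equation}\label{eq model}
 \mu_t=\sum_{j\ge0}\rho_j\cdot X_{t-j},\qquad \rho_j\in\R^d,\quad \sum_j|\rho_j|^2<\infty .
\end{equation}
We call $\mu$ a \emph{moving-average signal} and $\rho$ its \emph{decay profile}. The case analyzed in \cite{MS} is $d=1$ with $\rho_j=0$ for $j\ge2$.

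Fast and slow signals are described by taking the $i$th coordinate of $\rho_j$ to be $\sigma_i(1-\phi_i^2)^{1/2}\phi_i^j$, with $0\le\phi_i<1$. Then $\mu$ is a sum of independent, separately observed AR(1) processes. We call it a \emph{factor signal}.

\subsection{Goal}
We aim to compare and estimate optimal rewards without solving the Bellman equation. Here is an example of what results. Let $\lambda(c)$ be the optimal average reward of the long/short manager who pays $c$ per switch, and suppose that $d=1$ and all $\rho_j\ge0$. Let $\tilde\lambda(c)$ be the same quantity for a manager who earns the returns
\begin{equation}\label{eq mirror}
 \tilde\mu_t=\sum_{j\ge0}\rho_j\cdot\left(X_{t-j}-X_{t+1+j}\right)
\end{equation}
and knows all of them in advance. Then, for every lifespan and every $c$,
\[
 \tfrac12\,\tilde\lambda(2c)\ \le\ \lambda(c)\ \le\ \tilde\lambda(c).
\]
On each simulated path, the problem defining $\tilde\lambda$ is a deterministic recursion with two states.

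Our theorems concern optimal values. They do not construct a strategy attaining the lower bound.

\subsection{Outline}
Section \ref{sec:prelim} defines the trading problems and states the comparison theorem. Section \ref{sec:hindsight} derives the hindsight principle from it. Section \ref{sec:decay} treats the two-period profile and the combination of fast and slow signals. The comparison theorem is proved in Appendix \ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Signals and trading problems}

\begin{definition}[Signal]
A \emph{Gaussian filtration} is a sequence $\cG_t=\sigma(\mathcal H_t)$, $t\ge1$, where the $\mathcal H_t$ are increasing closed subspaces of a Hilbert space of centered, jointly Gaussian variables. A \emph{signal} consists of such a filtration and a sequence $\mu_t\in\mathcal H_t$. It is \emph{foreseen} if $\mathcal H_1$ contains every $\mu_t$.
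\end{definition}

\begin{definition}[Forecast variance]
A \emph{holding profile} is a finitely supported sequence $1=w_0\ge w_1\ge\dots\ge0$. Equivalently, $w_u=P(L>u)$ for a bounded random integer $L\ge1$, the holding period. Its generating polynomial is
\begin{equation}\label{eq W}
 W(z)=\sum_{u\ge0} w_uz^u=\frac{1-\E z^L}{1-z}.
\end{equation}
The \emph{forecast variance} of a signal is
\[
 v_{\mu,t}(w)=\Var\,\E\Big[\sum_{u\ge0}w_u\mu_{t+u}\,\Big|\,\cG_t\Big].
\]
We call the signal \emph{stationary} if this does not depend on $t$, and then write $v_\mu(w)$.
\end{definition}

For the moving-average signal \eqref{eq model},
\begin{equation}\label{eq v}
 v_\mu(w)=\sum_{j\ge0}\Big|\sum_{u\ge0}w_u\rho_{j+u}\Big|^2 .
\end{equation}

\begin{definition}[Convex trading problem]
An \emph{environment} is a sequence $e_1,e_2,\dots$ of random elements of a Polish space, with any joint law, independent of the Gaussian space. Put $\cE_t=\sigma(e_1,\dots,e_t)$. A \emph{convex trading problem} consists of a horizon $N$, an environment, and the following data, depending measurably on $e_1,\dots,e_t$:
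\begin{enumerate}
\item an integrable random variable $b_t$, the \emph{second signal};
\item lower semicontinuous convex functions $f_t,g_t:\R\to[0,\infty]$ that vanish at $0$, the \emph{position charge} and the \emph{trading cost}.
\end{enumerate}
A strategy is a bounded process $q$ adapted to $\cG_t\vee\cE_t$, with $q_0=0$. The value of the problem is
\begin{equation}\label{eq value}
 V_N(\mu)=\sup_q\ \E\sum_{t=1}^N\big[(\mu_t+b_t)q_t-f_t(q_t)-g_t(q_t-q_{t-1})\big]\in[0,\infty].
\end{equation}
We write $\mu\preceq\mu'$ if $V_N(\mu)\le V_N(\mu')$ in every convex trading problem.
\end{definition}

This class includes spreads, instantaneous power-law impact, quadratic risk charges, and limits on positions or trades. All of these may vary randomly over time. It does not include impact that persists after a trade.

\begin{definition}[Long/short problem]
Take $f_t=0$ on $[-1,1]$, $f_t=\infty$ elsewhere, and $g_t(z)=c|z|/2$. Put
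\[
 \lambda(\mu+b,c)=\limsup_{N\to\infty}V_N(\mu)/N .
\]
\end{definition}

The same number results if positions are restricted to $\pm1$ and each switch costs $c$. Indeed, replacing $q_t$ by $\sign(q_t-U)$, with a single $U$ uniform on $[-1,1]$, preserves the expected return and the expected cost of every trade after the first. For \eqref{eq model} with $b=0$, it is also the optimal infinite-horizon average reward studied in \cite{MS}, because $N$-period strategies can be concatenated at an extra cost of at most $c$ each.

\subsection{Comparison of dynamic programs}

\begin{theorem}[Comparison]\label{thm comparison}
For stationary signals $\mu$ and $\mu'$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $v_\mu(w)\le v_{\mu'}(w)$ for every holding profile $w$.
\item $\mu\preceq\mu'$.
\item $\lambda(\mu+b,c)\le\lambda(\mu'+b,c)$ for every $c>0$, every environment, and every bounded stationary second signal $b$.
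\end{enumerate}
Without stationarity, (b) still holds if $v_{\mu,t}\le v_{\mu',t}$ for all $t$.
\end{theorem}

Consider a trader who chooses a position in $[-1,1]$ once and must keep it for an independent random time $L$. That trader earns $(2v_\mu(w)/\pi)^{1/2}$. The theorem says that if all these very simple traders prefer $\mu'$, then so does every trader with convex costs.

The proof is in Appendix \ref{sec:proof}. Its main point is that two optimally managed positions that differ today move toward each other without crossing. The effect of today's decision on future positions is therefore described by a holding profile.

\section{Approximate optimal reward by hindsight}\label{sec:hindsight}

\subsection{The hindsight principle}
A \emph{completion} of the profile $\rho$ is a sequence $\tilde\rho\in\ell^2(\Z;\R^d)$ with $\tilde\rho_j=\rho_j$ for $j\ge0$. It defines the foreseen signal
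\[
 \tilde\mu_t=\sum_{j\in\Z}\tilde\rho_j\cdot X_{t-j},
 \qquad
 v_{\tilde\mu}(w)=\sum_{j\in\Z}\Big|\sum_{u\ge0}w_u\tilde\rho_{j+u}\Big|^2 ,
\]
for which all the $X_s$ are known at date $1$. The added terms involve only future shocks, so they do not change the expected reward of a strategy that does not anticipate. Hence $\mu\preceq\tilde\mu$ for every completion. We show that a good completion also gives the reverse inequality, up to a constant.

\begin{theorem}[Hindsight]\label{thm hindsight}
There is a universal constant $K$ such that every moving-average signal has a completion with
\begin{equation}\label{eq hindsight}
 \tilde\mu/K\ \preceq\ \mu\ \preceq\ \tilde\mu .
\end{equation}
Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $\rho_i\cdot\rho_k\ge0$ for all $i,k$, then \eqref{eq hindsight} holds with $K=2$ for the mirror completion \eqref{eq mirror}.
\item Every factor signal has an explicit completion for which \eqref{eq hindsight} holds with $K=\sqrt3$.
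\item The constant $\sqrt3$ is optimal. If $\mu$ is a nonzero AR(1) factor with coefficient $\phi\in[1/2,1)$, and $\eta$ is any foreseen stationary Gaussian sequence with $\eta/K\preceq\mu\preceq\eta$, then $K^2\ge1+2\phi$.
\end{enumerate}
\end{theorem}

The environment is still revealed gradually in the foreseen problem. If the environment is deterministic, that problem is a deterministic concave maximization on each path.

\begin{corollary}
If \eqref{eq hindsight} holds, then for every $c\ge0$,
\[
 K^{-1}\lambda(\tilde\mu,Kc)\le\lambda(\mu,c)\le\lambda(\tilde\mu,c).
\]
Let $\mathcal R(\mu,\tau)$ be the largest expected gross return over $N$ periods subject to $|q_t|\le1$ and $\E\sum_t|q_t-q_{t-1}|\le\tau$. Then for all $N$ and $\tau>0$,
\[
 K^{-1}\mathcal R(\tilde\mu,\tau)\le\mathcal R(\mu,\tau)\le\mathcal R(\tilde\mu,\tau).
\]
\end{corollary}

\begin{proof}
The first claim follows from $\lambda(\tilde\mu/K,c)=K^{-1}\lambda(\tilde\mu,Kc)$. The function $\mathcal R(\mu,\cdot)$ is finite, concave and nondecreasing. Hence $\mathcal R(\mu,\tau)$ is the infimum over $c\ge0$ of $V_N(\mu)+c\tau/2$, where $V_N$ is the value of the long/short problem with fee $c$. Thus $\mathcal R$ respects $\preceq$. It is also homogeneous in the signal.
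\end{proof}

By Theorem \ref{thm comparison}, proving \eqref{eq hindsight} amounts to finding a completion with
\begin{equation}\label{eq target}
 v_{\tilde\mu}(w)\le K^2v_\mu(w)\qquad\text{for every holding profile }w.
\end{equation}
We take the explicit cases first.

\subsection{Nonnegative profiles}

\begin{proof}[Proof of Theorem \ref{thm hindsight}(i)]
Here $\tilde\rho_{-1-i}=-\rho_i$ for $i\ge0$. Both sides of \eqref{eq target} are continuous in $\rho\in\ell^2$, so we may assume that $\rho$ is finitely supported. Put $p_a=P(L=a)$. For $i\ge0$ and $a\ge1$ define integer intervals and their signed indicator by
\[
 I_{i,a}=(i-a,i],\qquad I'_{i,a}=I_{i,a}-(2i+1),\qquad
 \chi_{i,a}=1_{I_{i,a}}-1_{I'_{i,a}}.
\]
Then $\sum_uw_u\tilde\rho_{j+u}=\sum_{i,a}p_a\chi_{i,a}(j)\rho_i$. Since $I'_{i,a}$ contains only negative integers,
\begin{align*}
 v_{\tilde\mu}(w)&=\sum_{i,k,a,b}(\rho_i\cdot\rho_k)\,p_ap_b\,\langle\chi_{i,a},\chi_{k,b}\rangle,\\
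 v_{\mu}(w)&=\sum_{i,k,a,b}(\rho_i\cdot\rho_k)\,p_ap_b\,n(i,a;k,b),
\end{align*}
where
\[
 n(i,a;k,b)=|I_{i,a}\cap I_{k,b}\cap[0,\infty)|=\min\{|I_{i,a}\cap I_{k,b}|,\ i+1,\ k+1\}.
\]

The function $\chi_{i,a}$ takes each of the values $+1$ and $-1$ at most $2i+1$ times. So $\chi_{i,a}$ and $\chi_{k,b}$ are both $+1$ at no more than
\[
 \min\{|I_{i,a}\cap I_{k,b}|,\ 2i+1,\ 2k+1\}\le2n(i,a;k,b)
\]
points. Translation by $i+k+1$ maps $I'_{i,a}$ to $I_{k,a}$ and $I'_{k,b}$ to $I_{i,b}$. In the same way, therefore, the two functions are both $-1$ at no more than $2n(i,b;k,a)$ points. All other points contribute at most zero, so
\[
 \langle\chi_{i,a},\chi_{k,b}\rangle\le2n(i,a;k,b)+2n(i,b;k,a).
\]
The weights $(\rho_i\cdot\rho_k)p_ap_b$ are nonnegative and symmetric in $a,b$. Summing gives $v_{\tilde\mu}(w)\le4v_\mu(w)$.
\end{proof}

\subsection{Factor signals}

\begin{proof}[Proof of Theorem \ref{thm hindsight}(ii)]
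Both forecast variances add over factors, so consider one factor, scaled so that $\rho_j=(1-\phi)\phi^j$. Define
\[
 R_j=\phi^j,\quad R_{-j}=\phi^{2j}\quad(j\ge0),\qquad \tilde\rho_j=R_j-R_{j+1}\quad(j\in\Z).
\]
Let $s_u^2$ and $\tilde s_u^2$ be the two forecast variances for the fixed holding period $L=u\ge1$. With $x=\phi^u$, summing geometric series gives
\[
 s_u^2=\frac{(1-x)^2}{1-\phi^2},\qquad
 \sum_{j\in\Z}R_jR_{j+u}=P(x):=\frac{x}{1-\phi^2}+\frac{\phi x(1-x)}{1-\phi}+\frac{\phi^4x^2}{1-\phi^4}.
\]
The second formula also holds for $u=0$. Thus $\tilde s_u^2=\sum_j(R_j-R_{j+u})^2=2(P(1)-P(x))$, and
\[
 \frac{\tilde s_u^2}{s_u^2}=2(1-\phi^2)\frac{P(1)-P(x)}{(1-x)^2}.
\]
Since $P$ is quadratic, the right side is an affine function of $x$ divided by $1-x$. It is therefore monotone on $[0,\phi]$. Its values at the endpoints are
\[
 2+\frac{2\phi^4}{1+\phi^2}\le3\qquad\text{and}\qquad1+\frac{(1+\phi)^2}{1+\phi^2}\le3 .
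\]
Hence $\tilde s_u\le\sqrt3\,s_u$ for all $u$. For random $L$, the triangle inequality gives
\[
 v_{\tilde\mu}(w)^{1/2}\le\E\tilde s_L\le\sqrt3\,\E s_L=\sqrt3\,\frac{1-\E\phi^L}{(1-\phi^2)^{1/2}}=\sqrt3\,v_\mu(w)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm hindsight}(iii)]
Normalize $\Var\mu_t=1$, and let $\Lambda$ be the spectral measure of $\eta$ on the unit circle $\mathbb T$. By Theorem \ref{thm comparison},
\begin{equation}\label{eq sandwich}
 W(\phi)^2\le\int|W|^2\,d\Lambda\le K^2W(\phi)^2
\end{equation}
for every holding profile. Put $p=2(1-\phi)\in(0,1]$, so that $W(\phi)\le2/p$.

Taking $L=1$ gives $\Lambda(\mathbb T)\le K^2$. Taking $L=u\to\infty$ gives $\Lambda(\{1\})=0$. With $d\Lambda'=|1-\zeta|^{-2}d\Lambda$, we also have $\int|1-\zeta^u|^2d\Lambda'\le4K^2/p^2$ for all $u$. Averaging over $u$ and using Fatou's lemma yields $\Lambda'(\mathbb T)\le2K^2/p^2$.

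Now let $L=1$ with probability $1-p$, and let $L$ be uniform on $\{1,\dots,n\}$ otherwise. As $n\to\infty$, we have $W(\phi)\to3-p$. By bounded convergence,
\begin{align*}
 \int|W|^2d\Lambda\to\int|1-(1-p)\zeta|^2d\Lambda'
 &=p^2\Lambda'(\mathbb T)+(1-p)\Lambda(\mathbb T)\\
 &\le K^2(3-p).
\end{align*}
The first inequality in \eqref{eq sandwich} now gives $K^2\ge3-p=1+2\phi$.
\end{proof}

\subsection{Arbitrary profiles}
If the profile changes sign, $v_\mu(w)$ can be very small because of cancellation. The completion must then reproduce that cancellation for all holding periods at once. We use Carleson's corona theorem \cite{Ca}, in the form due to Rosenblum \cite{Ros} and Tolokonnikov \cite{To}. See \cite{TW} for explicit constants.

\begin{theorem}[\cite{Ca, Ros, To}]\label{thm corona}
For each $\delta>0$ there is $K(\delta)<\infty$, independent of $n$, with the following property. If $F_1,\dots,F_n$ are analytic in the open unit disc and $\delta^2\le\sum_i|F_i|^2\le1$ there, then there are analytic $G_1,\dots,G_n$ with $\sum_iF_iG_i=1$ and $\sum_i|G_i|^2\le K(\delta)^2$.
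\end{theorem}

We shall obtain $K=K(1/4)$. Fix holding profiles $w^1,\dots,w^n$ with $w^1=(1,0,0,\dots)$, their polynomials $W_i$, and weights $\alpha_i>0$. The function $\sum_i\alpha_i|W_i|^2$ is an even, strictly positive trigonometric polynomial on $\mathbb T$. By the Fej\'er--Riesz theorem it equals $|O|^2$ on $\mathbb T$, for a real polynomial $O$ with no zeros in the closed disc. The next lemma is where we use that holding profiles are nonincreasing.

\begin{lemma}\label{lem disc}
For $|z|<1$,
\[
 \tfrac1{16}|O(z)|^2\le\sum_i\alpha_i|W_i(z)|^2\le|O(z)|^2 .
\]
\end{lemma}

\begin{proof}
The function $\sum_i\alpha_i|W_i/O|^2$ is subharmonic and equals $1$ on $\mathbb T$. This gives the upper bound.

For the lower bound, let $r=|z|$ and $\zeta\in\mathbb T$. By \eqref{eq W}, $h_i(z):=(1-z)W_i(z)=1-\E z^{L_i}$. Hence $|h_i(z)|\ge1-\E r^{L_i}$, and
\[
 |h_i(\zeta)-h_i(z)|\le\E|\zeta^{L_i}-z^{L_i}|\le|\zeta-z|\,\frac{1-\E r^{L_i}}{1-r}\le\frac{|\zeta-z|}{1-r}\,|h_i(z)|.
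\]
Since $|\zeta-z|\ge1-r$, it follows that
\[
 |(1-\zeta)O(\zeta)|=\Big(\sum_i\alpha_i|h_i(\zeta)|^2\Big)^{1/2}
 \le\frac{2|\zeta-z|}{1-r}\Big(\sum_i\alpha_i|h_i(z)|^2\Big)^{1/2}.
\]
Take logarithms and integrate in $\zeta$ against the Poisson kernel at $z$. The left side gives $\log|(1-z)O(z)|$, because the polynomial $(1-z)O(z)$ has no zeros in the open disc. The term $\log|\zeta-z|=\log|1-\bar z\zeta|$ gives $\log(1-r^2)$. Therefore
\[
 |(1-z)O(z)|\le2(1+r)\Big(\sum_i\alpha_i|h_i(z)|^2\Big)^{1/2}.
\]
Divide by $|1-z|$ and use $2(1+r)\le4$.
\end{proof}

\begin{lemma}\label{lem weighted}
With $K=K(1/4)$, there is a completion such that
\[
 \sum_i\alpha_iv_{\tilde\mu}(w^i)\le K^2\sum_i\alpha_iv_\mu(w^i).
\]
\end{lemma}

\begin{proof}
We use the Wiener--Hopf least-squares completion, and the standard passage from a corona solution to a bound for Toeplitz operators (see \cite{Ar}).

On $\ell^2(\Z;\mathbb C^d)$ let $(Sy)_j=y_{j+1}$, and let $\Pi$ be the projection onto the coordinates $j\ge0$. Extend $\rho$ by zero. For a bounded analytic function $\psi(z)=\sum_u\psi_uz^u$, the operator $(\psi(S)y)_j=\sum_u\psi_uy_{j+u}$ is the Fourier multiplier with symbol $\psi$, and
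\begin{equation}\label{eq triangular}
 \Pi\psi(S)=\Pi\psi(S)\Pi .
\end{equation}
In this notation, $v_\mu(w)=\|\Pi W(S)\rho\|^2$ and $v_{\tilde\mu}(w)=\|W(S)\tilde\rho\|^2$.

Set $\tilde\rho=O(S)^{-1}\Pi O(S)\rho$. This sequence is real, and \eqref{eq triangular} with $\psi=1/O$ gives $\Pi\tilde\rho=\rho$. So it is a completion. By Parseval's identity,
\[
 \sum_i\alpha_iv_{\tilde\mu}(w^i)=\|O(S)\tilde\rho\|^2=\|\Pi O(S)\rho\|^2 .
\]
By Lemma \ref{lem disc}, Theorem \ref{thm corona} applies to $F_i=\sqrt{\alpha_i}\,W_i/O$ with $\delta=1/4$. Thus $O=\sum_i\sqrt{\alpha_i}\,G_iW_i$ with $\sum_i|G_i|^2\le K^2$. Using \eqref{eq triangular} again,
\[
 \Pi O(S)\rho=\Pi\sum_iG_i(S)y_i,\qquad y_i=\sqrt{\alpha_i}\,\Pi W_i(S)\rho .
\]
The Cauchy--Schwarz inequality, applied at each frequency, bounds the squared norm of the right side by $K^2\sum_i\|y_i\|^2=K^2\sum_i\alpha_iv_\mu(w^i)$.
\end{proof}

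\begin{proof}[Proof of \eqref{eq hindsight}]
On the closed affine set of completions, the functions
\[
 \Phi_w(\tilde\rho)=v_{\tilde\mu}(w)-K^2v_\mu(w)
\]
are convex and continuous. Fix $w^1,\dots,w^n$ as above and $\varepsilon>0$. We claim that some completion has $\Phi_{w^i}<\varepsilon$ for all $i$.

If not, the point $(\varepsilon,\dots,\varepsilon)$ lies outside the open convex set
\[
 \{y\in\R^n:\text{ some completion has }\Phi_{w^i}<y_i\text{ for all }i\}.
\]
This set is closed under increasing the coordinates. Separation therefore gives a probability vector $\alpha$ with $\sum_i\alpha_i\Phi_{w^i}\ge\varepsilon$ for every completion. But Lemma \ref{lem weighted}, with weights $\alpha_i+\gamma$, gives a completion with
\[
 \sum_i\alpha_i\Phi_{w^i}\le\gamma K^2\sum_iv_\mu(w^i).
\]
For small $\gamma>0$ this is a contradiction, which proves the claim.

The weakly closed sets $\{\Phi_w\le\varepsilon\}$, over all $w$ and all $\varepsilon>0$, thus have the finite intersection property. Those with $w=w^1$ are bounded, since $v_{\tilde\mu}(w^1)=\|\tilde\rho\|^2$, and so are weakly compact. Hence the sets have a common point, and it satisfies \eqref{eq target}.
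\end{proof}

\section{The effect of alpha decay}\label{sec:decay}

\subsection{Two-period profiles}

\begin{proposition}\label{prop two}
Let $d=1$, $\rho_0>0$, $\rho_1\ge0$, and $\rho_j=0$ for $j\ge2$. Fix $\rho_0^2+\rho_1^2$ and put $\kappa=\rho_1/\rho_0$. In every convex trading problem, the value is nondecreasing in $\kappa$ for $\kappa\le1$ and nonincreasing for $\kappa\ge(1+\sqrt5)/2$. No two distinct profiles with $1\le\kappa\le(1+\sqrt5)/2$ are comparable under $\preceq$.
\end{proposition}

\begin{proof}
Normalize $\rho_0^2+\rho_1^2=1$. By \eqref{eq v},
\[
 v_\mu(w)=1+\frac{2w_1\kappa+w_1^2\kappa^2}{1+\kappa^2},\qquad
 \frac{\partial v_\mu(w)}{\partial\kappa}=\frac{2w_1(1+w_1\kappa-\kappa^2)}{(1+\kappa^2)^2}.
\]
For all $w_1\in[0,1]$, the derivative is nonnegative when $\kappa\le1$ and nonpositive when $\kappa^2\ge\kappa+1$. Given two ratios in between, $w_1=1$ strictly favors the larger and a sufficiently small $w_1>0$ strictly favors the smaller. Apply Theorem \ref{thm comparison}.
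\end{proof}

This agrees with the simulations in \cite{MS}. With $c=0.5$, the net return reported there rises with $\kappa$, peaks near $\kappa=1.26$, and then falls.

\subsection{Fast and slow signals}
Write $C(u)=\Cov(\mu_t,\mu_{t+u})$. This is also the covariance of today's signal with the return $u$ periods later, so it is the observed alpha decay curve. For a factor signal, put $\nu=\sum_i\sigma_i^2\delta_{\phi_i}$. Then $C(u)=\int\phi^u\,d\nu$, and \eqref{eq v} becomes
\begin{equation}\label{eq factor}
 v_\mu(w)=\int W(\phi)^2\,d\nu(\phi)=\sum_{u,u'}w_uw_{u'}\,C(u+u').
\end{equation}

\begin{theorem}\label{thm decay}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If two factor signals satisfy $C(u)\le C'(u)$ for all $u\ge0$, then $\mu\preceq\mu'$.
\item A moving-average signal with $C(u)\ge C(0)\phi^u$ for all $u\ge0$, where $0\le\phi<1$, dominates the AR(1) factor with variance $C(0)$ and coefficient $\phi$.
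\item Among the factor signals that share given values of $C(0),\dots,C(2m-1)$, there is a least one under $\preceq$, and it has at most $m$ factors. In particular, any mix of fast and slow factors dominates the single factor with the same variance and lag-one autocorrelation.
\item Let $\mu$ be a factor signal with all $\phi_i\le1-2^{-J}$, for an integer $J\ge1$. For every $m\ge3$ there is a factor signal $\mu^\flat$ with at most $mJ$ factors such that
\[
 (1-4^{2-m})^{1/2}\mu\ \preceq\ \mu^\flat\ \preceq\ \mu .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we check condition (a) of Theorem \ref{thm comparison}. Part (i) follows from \eqref{eq factor}.

For (ii), the forecast of $\sum_uw_u\mu_{t+u}$ has covariance $\sum_uw_uC(u)\ge C(0)W(\phi)$ with $\mu_t$. The Cauchy--Schwarz inequality gives $v_\mu(w)\ge C(0)W(\phi)^2$.

For (iii), let $\nu_m$ be the $m$-point Gauss quadrature rule for $\nu$, or $\nu$ itself if it has at most $m$ atoms. It is the unique measure with at most $m$ atoms that has the same moments as $\nu$ through order $2m-1$. It is positive and is supported in the convex hull of the support of $\nu$. By the classical error formula, $\int P\,d\nu_m\le\int P\,d\nu$ whenever $P^{(2m)}\ge0$ on that hull. This applies to $P=W^2$, whose coefficients are nonnegative.

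For (iv), split $\nu$ among the intervals $I=[1-2\eta,1-\eta]$, where $\eta=2^{-1},\dots,2^{-J}$. Replace each part $\nu^I$ by its rule $\nu^I_m$, and let $\mu^\flat$ be the resulting signal. As in (iii), $\mu^\flat\preceq\mu$.

Expand $P=W^2=\sum_nc_n(x-x_0)^n$ at the midpoint $x_0$ of $I$. All $c_n$ are nonnegative. On $[0,1]$, $W$ is nondecreasing and $(1-x)W(x)$ is nonincreasing, so
\[
 \sum_nc_n\eta^n=P(1-\eta/2)\le16P(1-2\eta)=16\min_IP .
\]
The remainder $\sum_{n\ge2m}c_n(x-x_0)^n$ is nonnegative on $I$, because $P^{(2m)}\ge0$. It is at most $4^{2-m}\min_IP$ there, because $|x-x_0|\le\eta/2$. The rule is exact on the other terms, so
\[
 \int P\,d\nu^I-\int P\,d\nu^I_m\le4^{2-m}\int P\,d\nu^I .
\]
Summing over $I$ completes the proof.
\end{proof}

\begin{remark}
These rankings are not rankings of information in Blackwell's sense. Consider a mix of two factors with $\phi_1\ne\phi_2$, and define signed weights by $\sum_uw_uz^u=(z-\phi_1)(z-\phi_2)$. A trader who must commit to one of the two position sequences $\pm(w_0,w_1,w_2)$ earns nothing from the mix. The same trader earns a positive amount from the single factor that the mix dominates in (iii).
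\end{remark}

\section{Conclusion}
For one asset with convex costs, stationary Gaussian signals are ranked by their forecast variances over random holding periods. For moving-average signals, this ranking reduces the optimal reward to a problem with perfect foresight of the signal, up to a universal factor in signal strength. It also shows how the reward responds to the speed of decay and to mixing time scales, with no restriction on the size of the costs.

We close with three questions that remain open here.

1. \emph{The best constants.} For nonnegative profiles, the best constant in \eqref{eq hindsight} lies between $\sqrt3$ and $2$. For arbitrary profiles, our constant comes from the corona theorem and the completion is not explicit.

2. \emph{Strategies.} It would be useful to have a strategy, computable in time polynomial in the lifespan, that attains the lower bound in \eqref{eq hindsight}.

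3. \emph{Several assets.} Theorem \ref{thm tree} applies to any number of assets with finitely many positions. However, the difference of two portfolios can rotate over time, and we do not know a version of Theorem \ref{thm hindsight} for assets coupled by a general risk model.

\appendix
\section{Comparison analysis}\label{sec:proof}

\subsection{Gaussian interpolation in a decision tree}
Let $\mathcal Q$ be a finite set of action sequences $q=(q_1,\dots,q_N)$. A \emph{history} is an initial segment of an element of $\mathcal Q$. Two histories of the same length are \emph{siblings} if they differ exactly in their last entry. Fix vectors $A(q)\in\R^n$.

Let $\xi\in\R^n$ have its coordinates in the Gaussian space of a Gaussian filtration. Let $B(q)$ be integrable and $\cE_N$-measurable. The value of the tree is
\[
 V(\xi)=\sup\ \E\big[\langle A(q),\xi\rangle+B(q)\big],
\]
over $\mathcal Q$-valued processes adapted to $\cG_t\vee\cE_t$. Put $m_t=\E[\xi\mid\cG_t]$ and $\Gamma_t=\Cov(m_t)$, with $m_0=0$ and $\Gamma_0=0$. For a second vector $\xi'$ with its own Gaussian filtration, define $\Gamma'_t$ in the same way, and set
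\[
 D_t=\Gamma'_t-\Gamma_t,\qquad\Gamma^\theta_t=\Gamma_t+\theta D_t\quad(0\le\theta\le1).
\]
The matrices $\Gamma^\theta_t-\Gamma^\theta_{t-1}$ are positive semidefinite. Let $Z_t$ be independent centered Gaussian vectors with these covariances, independent of the environment.

For $\beta>0$ and $x\in\R^n$, define the smoothed Bellman recursion
\begin{align}
 H_N(q,x)&=\langle A(q),x\rangle+B(q),\notag\\
 U_t(h,x)&=\frac1\beta\log\sum_a e^{\beta H_t(ha,x)},\label{eq soft}\\
 H_{t-1}(h,x)&=\E\big[U_t(h,x+Z_t)\mid\cE_{t-1}\big].\label{eq average}
\end{align}
Here $h$ has length $t-1$, the sum runs over its extensions $ha$, and $\cE_0$ is trivial. The dependence on $\theta$ and on the environment is suppressed, and conditional expectations are taken with regular conditional laws. The associated randomized policy is
\[
 p_t(a\mid h,x)=e^{\beta(H_t(ha,x)-U_t(h,x))}.
\]

By backward induction, these functions are continuous in $(x,\theta)$. For $0<\theta<1$, their first two derivatives in $x$ and their derivative in $\theta$ are continuous and bounded by deterministic constants. For \eqref{eq soft} this follows from the chain rule. For \eqref{eq average} it follows from the Gaussian integration by parts formula
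\begin{equation}\label{eq heat}
 \frac{d}{d\theta}\E\,\psi(Z_t)=\frac12\E\,\tr\big((D_t-D_{t-1})\nabla^2\psi(Z_t)\big).
\end{equation}
Differentiating the recursion in $x$ gives
\begin{equation}\label{eq gradient}
 \nabla H_t(h,x)=\E[A(q)\mid\cE_t],
\end{equation}
where $q$ starts with $h$ and, for $s>t$, the action $q_s$ is drawn from $p_s$ at the point $x+Z_{t+1}+\dots+Z_s$.

\begin{proposition}\label{prop interpolation}
Suppose that for all $\beta,\theta,t,x$, almost every environment, and all siblings $h,h'$ of length $t$, the vector $\delta=\nabla H_t(h,x)-\nabla H_t(h',x)$ satisfies $\langle\delta,D_t\delta\rangle\ge0$. Then $V(\xi)\le V(\xi')$.
\end{proposition}

\begin{proof}
Define $\cL_t=\partial_\theta+\frac12\tr(D_t\nabla^2)$. Then $\cL_NH_N=0$. Write $p_a=p_t(a\mid h,x)$ and $\delta_{aa'}=\nabla H_t(ha,x)-\nabla H_t(ha',x)$. The chain rule in \eqref{eq soft} gives
\[
 \cL_tU_t(h,x)=\sum_ap_a\,\cL_tH_t(ha,x)+\frac\beta4\sum_{a,a'}p_ap_{a'}\langle\delta_{aa'},D_t\delta_{aa'}\rangle .
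\]
By \eqref{eq average} and \eqref{eq heat},
\[
 \cL_{t-1}H_{t-1}(h,x)=\E\big[(\cL_tU_t)(h,x+Z_t)\mid\cE_{t-1}\big].
\]
Backward induction shows that $\cL_tH_t\ge0$ for all $t$. Since $D_0=0$, we conclude that $H_0(\emptyset,0)$ is nondecreasing in $\theta$.

The increment $m_t-m_{t-1}$ is Gaussian with covariance $\Gamma_t-\Gamma_{t-1}$, and is independent of $\cG_{t-1}$ and the environment. So at $\theta=0$, replacing \eqref{eq soft} by a maximum gives the exact Bellman recursion for $V(\xi)$. At $\theta=1$ it gives the one for $V(\xi')$. The replacement changes $H_0$ by at most $N\beta^{-1}\log|\mathcal Q|$. Let $\beta\to\infty$.
\end{proof}

For a history $h$, let $\mathcal A(h)$ be the convex hull of the vectors $A(q)$ with $q$ extending $h$.

\begin{theorem}\label{thm tree}
We have $V(\xi)\le V(\xi')$ for every environment and every $B$ if and only if
\[
 \Var\E[\langle\delta,\xi\rangle\mid\cG_t]\le\Var\E[\langle\delta,\xi'\rangle\mid\cG'_t]
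\]
for all $t$, all siblings $h,h'$ of length $t$, and all $\delta\in\mathcal A(h)-\mathcal A(h')$.
\end{theorem}

\begin{proof}
By \eqref{eq gradient}, $\nabla H_t(h,x)\in\mathcal A(h)$. So Proposition \ref{prop interpolation} gives sufficiency.

For necessity, write $\delta=\E A(\mathbf q)-\E A(\mathbf q')$, where $\mathbf q,\mathbf q'$ are random extensions of $h,h'$. Let the environment reveal them at date $t+1$; if $t=N$ they are deterministic. Put $B(q)=0$ for $q\in\{\mathbf q,\mathbf q'\}$, and $B(q)=-M$ otherwise.

Given any strategy, follow $\mathbf q$ if its history at date $t$ is $h$, and follow $\mathbf q'$ otherwise. This lowers the expected reward by at most $\E(2\max_q|\langle A(q),\xi\rangle|-M)^+$. Hence, as $M\to\infty$,
\[
 V(\xi)\to\E\max\{\langle\E A(\mathbf q),m_t\rangle,\langle\E A(\mathbf q'),m_t\rangle\}
 =\Big(\frac{\langle\delta,\Gamma_t\delta\rangle}{2\pi}\Big)^{1/2}.
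\]
The same holds for $\xi'$.
\end{proof}

When $N=1$ and $\xi$ is observed, sufficiency is the Sudakov--Fernique inequality with arbitrary means \cite{Vi}.

\subsection{Proof that (a) implies (b)}
We allow nonstationary signals. Suppose first that $f_t$ and $g_t$ are Lipschitz with a deterministic constant, and that positions are restricted to a grid $Q=\eta\Z\cap[-M,M]$. Then \eqref{eq value} is a decision tree with $\mathcal Q=Q^N$, $A(q)=q$ and $\xi=(\mu_1,\dots,\mu_N)$.

The reward is additive over time. Thus $H_t(h,x)$ is the reward accumulated along $h$, with $x$ in place of $\mu$, plus a function $\bar H_t(q_t,x)$ of the last position. Here $\bar H_N=0$. Put
\begin{align*}
 \psi_t(y)&=(x_t+b_t)y-f_t(y)+\bar H_t(y,x),\\
 \bar U_t(a,x)&=\frac1\beta\log\sum_{y\in Q}e^{\beta\psi_t(y)-\beta g_t(y-a)} .
\end{align*}
Then $\bar H_{t-1}(a,x)=\E[\bar U_t(a,x+Z_t)\mid\cE_{t-1}]$. From the position $a$, the policy moves to $y\in Q$ with probability
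\[
 p_t(y\mid a)\ \propto\ e^{\beta\psi_t(y)-\beta g_t(y-a)} .
\]
The following lemma is a standard total positivity argument \cite{Ka}.

\begin{lemma}\label{lem monotone}
Under $p_t(\cdot\mid a)$, the new position $y$ is stochastically nondecreasing in $a$, and the trade $y-a$ is stochastically nonincreasing in $a$.
\end{lemma}

\begin{proof}
We prove this by backward induction, together with the concavity of $\bar H_t(\cdot,x)$ on $Q$. Assume that concavity at date $t$. Then $\psi_t$, extended by $-\infty$ off $Q$, is concave on $\eta\Z$. For $a>a'$, $y>y'$ and $z>z'$, we have
\begin{align*}
 g_t(y-a)+g_t(y'-a')&\le g_t(y-a')+g_t(y'-a),\\
 \psi_t(a+z)+\psi_t(a'+z')&\le\psi_t(a+z')+\psi_t(a'+z).
\end{align*}
The first inequality says that the law of $y$ increases with $a$ in the likelihood ratio order. The trade $z$ has weights $e^{\beta\psi_t(a+z)-\beta g_t(z)}$, so the second says that its law decreases in that order. Both stochastic orderings follow.

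Finally,
\[
 e^{\beta(\bar U_t(a+\eta,x)-\bar U_t(a,x))}=\sum_yp_t(y\mid a)\,e^{\beta(g_t(y-a)-g_t(y-a-\eta))}.
\]
The right side is the mean of a nondecreasing function of the trade, so it is nonincreasing in $a$. Hence $\bar U_t$ is concave in $a$, and so is $\bar H_{t-1}$.
\end{proof}

Let $h,h'$ be siblings of length $t$ that end in positions $a>a'$. Continue them as in \eqref{eq gradient}, with the same environment and the same $Z_s$. At each date, draw both positions as quantiles of one uniform variable. By Lemma \ref{lem monotone}, the resulting paths satisfy
\[
 0\le q_s-q'_s\le q_{s-1}-q'_{s-1}\qquad(s>t).
\]
Taking expectations in \eqref{eq gradient},
\[
 \delta=\nabla H_t(h,x)-\nabla H_t(h',x)=(a-a')\,(0,\dots,0,w_0,\dots,w_{N-t})
\]
for a holding profile $w$. Therefore
\[
 \langle\delta,D_t\delta\rangle=(a-a')^2\big(v_{\mu',t}(w)-v_{\mu,t}(w)\big)\ge0 .
\]
Proposition \ref{prop interpolation} now gives the comparison on the grid.

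It remains to remove the restrictions. Rounding a strategy with values in $[-M,M]$ to the grid changes its expected reward by $O(\eta)$, uniformly over strategies. So the comparison holds for positions in $[-M,M]$ and Lipschitz costs.

For general costs, replace $f_t$ by $f^k_t(y)=\inf_{y'}\{f_t(y')+k|y-y'|\}$, and do the same for $g_t$. These functions are convex and $k$-Lipschitz, and they increase to $f_t$ and $g_t$. The corresponding expected rewards $J^k(q)$ decrease to the true expected reward $J(q)$. The strategies with values in $[-M,M]$ form a weakly compact convex subset of $L^2$. On this set each $J^k$ is concave and norm continuous, hence weakly upper semicontinuous. It follows that $\max J^k$ decreases to $\max J$, so the comparison passes to the limit. Taking the supremum over $M$ proves (b). \qed

\subsection{The converse}
Clearly (b) implies (c). To prove that (c) implies (a), fix a holding profile $w$ with $L\le\ell$, and put $n=\ell+2$. We construct a second signal that, for large $c$, leaves the manager one free choice every $n$ dates.

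Cut time into blocks of $n$ dates, with a uniformly random phase known to the manager. Label the dates of each block $0,\dots,n-1$. Give each block an independent copy of $L$, revealed on its date $2$. Within a block, set
\[
 y_t=\begin{cases}c&t=0,\\-c&t=L+1,\\0&\text{otherwise,}\end{cases}
 \qquad
 z_t=\begin{cases}c/2&t=0,\\-c/2&t\in\{1,L+1\},\\0&\text{otherwise.}\end{cases}
\]
Then $b_t=y_t+z_t-\E[z_{t+1}\mid\cE_t]$ is bounded, stationary and adapted.

We may restrict positions to $\pm1$. Write $\Delta q_t=q_t-q_{t-1}$. Summation by parts shows that $\E\sum_tb_tq_t$ equals $\E\sum_t(y_tq_t+z_t\Delta q_t)$, up to a term bounded in $N$. For the long-run average, we may therefore take the reward of one block to be
\[
 2c+\sum_t\mu_tq_t-\Xi,\qquad
 \Xi=\sum_t\big(|y_t|-y_tq_t\big)+\sum_t\Big(\frac c2|\Delta q_t|-z_t\Delta q_t\Big).
\]
Each summand of $\Xi$ is $0$, $c$ or $2c$.

Let $\hat q$ equal $1$ on date $0$, equal $q_1$ on dates $1,\dots,L$, and equal $-1$ on the rest of the block. Then $\Xi=0$ if $q=\hat q$ on the block, and $\Xi\ge c$ otherwise. So the reward of the block is at most
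\[
 2c+\sum_t\mu_t\hat q_t+\Big(2\sum_t|\mu_t|-c\Big)^+ .
\]
Since $(x-c)^+\le x^2/(4c)$, the last term has mean at most $n^2\Var(\mu_1)/c$. The period $L$ is independent of $q_1$ and the signal, and the signal is centered. Hence
\[
 \E\sum_t\mu_t\hat q_t=\E\Big[q_1\sum_uw_u\mu_{1+u}\Big]\le\Big(\frac{2v_\mu(w)}\pi\Big)^{1/2}.
\]
This bound is attained, with $\Xi=0$, by taking $q=\hat q$ and letting $q_1$ be the sign of the forecast. We conclude that
\[
 \lambda(\mu+b,c)=\frac{2c}n+\frac1n\Big(\frac{2v_\mu(w)}\pi\Big)^{1/2}+O(1/c).
\]
The same formula holds for $\mu'$, with the same $b$. Letting $c\to\infty$ in (c) gives $v_\mu(w)\le v_{\mu'}(w)$. This completes the proof of Theorem \ref{thm comparison}. \qed

\end{document}
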